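# Inference and Modelling with Conditional Gaussian Probabilistic Decision Graphs: Short Proofs and Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Gaussian probabilistic decision graphs (CG-PDGs) represent joint distributions of discrete and continuous variables. The main theorem of Nielsen, Gámez and Salmerón expresses their posterior marginals through inflows and outflows, provided that every continuous ancestor of an observed continuous variable is observed. Under the same assumption, we give a short proof that treats discrete and continuous variables by one independence argument. The published variance formula is false, and we prove the correct one. We also give a short conversion of a junction tree with a strong root into a CG-PDG. The number of parameters does not increase if repeated local functions are counted once. The published linear bound on the structure itself is false: the worst case is quadratic.

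*Keywords:* Probabilistic decision graphs, Conditional Gaussian distribution, Inference, Junction trees

## 1. Introduction

Probabilistic decision graphs (PDGs) go back to Bozga and Maler [2]. Jaeger [3] developed them into a general model for discrete distributions, with an inference algorithm based on two numbers per node, the inflow and the outflow.

Nielsen, Gámez and Salmerón [1] added continuous variables. Their main result [1, Theorem 1] computes posterior marginals, means and variances from the flows. Its proof combines a product formula for the flows with the conversion between joint and conditional Gaussian parameters, and the discrete flow recursions are taken from [3]. For arithmetic circuits and sum-product networks, similar formulas are obtained by differentiation [4, 5]. That argument does not apply directly here, because a regression node shares variables with the nodes above it.

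In this paper we give a random value to every node, whether or not the node is reached. The route through the graph and the weight of the evidence then depend only on discrete draws, while the values of continuous nodes depend only on Gaussian noise. The theorem becomes the statement that the expectation of a product of independent variables is the product of their expectations. No Gaussian parameters are converted, and no result of [1] or [3] is used.

The ingredients are known. Weighting a forward sample by the evidence is likelihood weighting [6, 7]. Independent latent variables, one per sum node, appear in [8] and are discussed in [5]. Gaussian networks are treated as systems of regressions in [9]. Our contribution is to combine these ideas so that the Gaussian part separates from the flows.

We also revisit the second result of [1], the conversion of junction trees [1, Theorem 2]. One variable ordering replaces its three cases and its appeal to the discrete theorem of [3]. The closest earlier constructions are Cowell's elimination trees of univariate regressions [10] and the identification of nodes by their contexts [3, 11].

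Two assertions of [1] cannot be proved as printed, because they are false. They are the variance formula [1, Eq. (28)] and the linear bound on the size of the structure in [1, Theorem 2]. For each we give a counterexample and prove a corrected statement. The remaining assertions of the two theorems are proved in full.

## 2. The Conditional Gaussian model

We keep the notation of [1]. The variables are $\mathbf X=\mathbf W\cup\mathbf Z$, where those in $\mathbf W$ have finitely many states and those in $\mathbf Z$ are real-valued. The set of configurations of $\mathbf A\subseteq\mathbf X$ is $R(\mathbf A)$, and $\mathbf x[\mathbf A]$ is the projection of $\mathbf x$ onto $\mathbf A$.

A *Conditional Gaussian (CG) potential* is a function $c(\mathbf w)\exp Q_{\mathbf w}(\mathbf z)$, where $c\ge0$ and each $Q_{\mathbf w}$ is a polynomial of degree at most two [12]. Suppose that a density $p$ is a product of CG potentials. Given any $\mathbf w$ of positive probability, $\mathbf Z$ is then a non-degenerate Gaussian vector. Hence the density of one continuous variable, given $\mathbf w$ and the values $\mathbf u$ of some other continuous variables, has the form

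$$\mathcal N(z;\ \alpha+\boldsymbol\beta^{\mathsf T}\mathbf u,\ \sigma^2),\qquad \sigma^2>0. \tag{1}$$

## 3. PDGs with discrete and continuous variables

Let $F$ be a directed forest over $\mathbf X$ in which continuous variables have only continuous children. We write $ch(X)$ for the children of $X$, and $de^*(X)$ for $X$ together with its descendants.

**Definition 1 (CG-PDG [1]).** *A CG-PDG $G$ over $F$ has a finite non-empty set $\mathbf V_X$ of nodes for each variable $X$, subject to the following conditions.*

1. *A root variable has a single node. Every other node has an incoming edge.*
2. *For $\nu\in\mathbf V_X$, $U\in ch(X)$ and $x\in R(X)$ there is one successor $succ(\nu,U,x)\in\mathbf V_U$. If $X$ is discrete, the edge to it is labelled $x$. If $X$ is continuous, the successor does not depend on $x$, and its only incoming edge is a single edge from $\nu$.*
3. *Each node carries a local function $f^\nu$. At a discrete node this is a distribution on the states of its variable. At a continuous node it is a density (1) with parameters $\alpha_\nu,\boldsymbol\beta_\nu,\sigma_\nu^2$, where $\mathbf u$ lists the values of the continuous ancestors of its variable.*

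Starting at the roots and following the successors chosen by a configuration $\mathbf x$, we meet one node $reach(X,\mathbf x)$ of each variable $X$. The model represents

$$f_G(\mathbf x)=\prod_{X\in\mathbf X} f^{reach(X,\mathbf x)}(\mathbf x). \tag{2}$$

Let $f_{G\setminus X}$ be the same product over the variables outside $de^*(X)$. For $\nu\in\mathbf V_X$, let $f_G^\nu$ be the product over $de^*(X)$ obtained by starting at $\nu$.

By condition 2, the continuous nodes above a continuous node $\nu$ form a unique chain $\nu_1,\dots,\nu_k$, with one node for each continuous ancestor. We write $\beta_{\nu,i}$ for the regression coefficient that corresponds to $\nu_i$.

## 4. Inference over CG-PDGs

Fix evidence $\mathbf Y=\mathbf y$. We call it *admissible* if every continuous ancestor of an observed continuous variable is observed. This is the standing assumption of [1, Section 5], where the graph is rearranged beforehand if necessary, and we make it throughout this section. It ensures that $f^\nu(\mathbf y)$ is a number at every observed node.

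Below, $\int\cdot\,d\mathbf x_{\mathbf A}$ means summing over the unobserved discrete variables of $\mathbf A$ and integrating over its unobserved continuous variables, with all observed variables held at $\mathbf y$. This is the effect of the restriction operation of [1]. The probability (or density) of the evidence is $P\{\mathbf Y=\mathbf y\}=\int f_G\,d\mathbf x_{\mathbf X}$.

**Definition 2 (Flows [1, 3]).** *The outflow and inflow of $\nu\in\mathbf V_X$ are*

$$\mathit{ofl}(\nu)=\int f_G^\nu\,d\mathbf x_{de^*(X)},\qquad 
\mathit{ifl}(\nu)=\int \mathbf 1\{reach(X,\mathbf x)=\nu\}\,f_{G\setminus X}\,d\mathbf x_{\mathbf X\setminus de^*(X)}.$$

**Definition 3 (Compilation [1]).** *Numbers $\mu_\nu$ and $s_{\nu\nu'}=s_{\nu'\nu}$ are computed top-down at the continuous nodes. If $\nu$ represents an observed variable $Z$, then $\mu_\nu=\mathbf y[Z]$ and $s_{\nu\nu}=s_{\nu\nu_j}=0$. Otherwise,*

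$$\mu_\nu=\alpha_\nu+\sum_i\beta_{\nu,i}\mu_{\nu_i},\qquad
s_{\nu\nu_j}=\sum_i\beta_{\nu,i}s_{\nu_i\nu_j},\qquad
s_{\nu\nu}=\sigma_\nu^2+\sum_{i,j}\beta_{\nu,i}\beta_{\nu,j}s_{\nu_i\nu_j}. \tag{3}$$

*We write $s_\nu^2=s_{\nu\nu}$. The compiled density of an unobserved node is $\mathcal N(z;\mu_\nu,s_\nu^2)$.*

These definitions settle two ambiguities in [1]. The ancestor's parameter $\alpha_{\nu_U}$ in [1, Definition 8] is read as its already updated mean. The inflow of a root follows [1, Eqs. (23) and (29)], so it need not be 1 when $F$ has several trees.

The proof rests on the following experiment, whose expectation we denote by $\mathbb E$.

**Definition 4 (Node values).** *Give every node $\nu$ a value $\xi_\nu$ as follows.*

1. *If $\nu$ represents an observed variable $X$, then $\xi_\nu=\mathbf y[X]$.*
2. *If $\nu$ is unobserved and discrete, then $\xi_\nu$ is drawn from $f^\nu$.*
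3. *If $\nu$ is unobserved and continuous, then, with $\varepsilon_\nu$ standard normal,*
$$\xi_\nu=\alpha_\nu+\sum_i\beta_{\nu,i}\,\xi_{\nu_i}+\sigma_\nu\varepsilon_\nu. \tag{4}$$

*All discrete draws and all noises $\varepsilon_\nu$ are mutually independent.*

Start at the roots and pass from each node $\nu$ to the nodes $succ(\nu,U,\xi_\nu)$. This route selects one node $N_X$ of each variable, and hence a configuration $\hat{\mathbf X}=(\xi_{N_X})_{X\in\mathbf X}$.

Give a node the weight $\ell_\nu=f^\nu(\mathbf y)$ if it is observed, and $\ell_\nu=1$ otherwise. Let $L$ be the product of the weights on the route, and let $L_\nu$ be the product on the route started at $\nu$. For $\nu\in\mathbf V_X$ put

$$A_\nu=\mathbf 1\{N_X=\nu\}\prod_{U\notin de^*(X)}\ell_{N_U}.$$

The weights are constants, and continuous values do not affect the route. Therefore *$L$, $L_\nu$ and $A_\nu$ depend only on the discrete draws.*

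**Lemma 1.** *For admissible evidence and measurable $h\ge0$,*

$$\mathbb E[L\,h(\hat{\mathbf X})]=\int h\,f_G\,d\mathbf x_{\mathbf X}. \tag{5}$$

*Moreover, $\mathbb E[A_\nu]=\mathit{ifl}(\nu)$ and $\mathbb E[L_\nu]=\mathit{ofl}(\nu)$.*

**Proof:** Reveal $\hat{\mathbf X}$ one variable at a time, parents first. When we come to $X$, the node $N_X=reach(X,\hat{\mathbf X})$ is known, and the randomness at the nodes of $X$ has not been used. The continuous nodes above $N_X$ lie on the route, so the regressors in (4) are values already revealed. An unobserved $X$ thus has conditional density $f^{N_X}$. Hence the unobserved factors of (2) form the density of the unobserved part of $\hat{\mathbf X}$, and the observed factors form $L$. This is (5).

For the inflow, apply (5) to the model with $de^*(X)$ deleted, taking $h=\mathbf 1\{reach(X,\cdot)=\nu\}$. For the outflow, apply it with $h=1$ to the model started at $\nu$. Any unobserved continuous ancestors of $X$ can be fixed arbitrarily there, since no weight depends on them. ■

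With no evidence and $h=1$, Eq. (5) also shows that $f_G$ is a density. We can now prove the main theorem. Its formulas (6)–(8) are [1, Eqs. (25)–(27)], and (9) replaces [1, Eq. (28)].

**Theorem 1.** *Let $G$ be a CG-PDG and let $\mathbf Y=\mathbf y$ be admissible evidence with $P\{\mathbf Y=\mathbf y\}>0$. Put $\gamma=1/P\{\mathbf Y=\mathbf y\}$. For every unobserved discrete variable $W$,*

$$P\{W=w\mid\mathbf Y=\mathbf y\}=\gamma\sum_{\nu\in\mathbf V_W}f^\nu(w)\,\mathit{ifl}(\nu)\prod_{U\in ch(W)}\mathit{ofl}(succ(\nu,U,w)). \tag{6}$$

*For every unobserved continuous variable $Z$, with $\pi_\nu=\gamma\,\mathit{ifl}(\nu)\prod_{U\in ch(Z)}\mathit{ofl}(succ(\nu,U))$,*

$$f(z\mid\mathbf Y=\mathbf y)=\sum_{\nu\in\mathbf V_Z}\pi_\nu\,\mathcal N(z;\mu_\nu,s_\nu^2), \tag{7}$$

$$\mathrm E[Z\mid\mathbf Y=\mathbf y]=\sum_{\nu\in\mathbf V_Z}\pi_\nu\mu_\nu=:\bar\mu, \tag{8}$$

$$\mathrm{Var}(Z\mid\mathbf Y=\mathbf y)=\sum_{\nu\in\mathbf V_Z}\pi_\nu\bigl(s_\nu^2+(\mu_\nu-\bar\mu)^2\bigr). \tag{9}$$

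**Proof:** Let $X$ be any unobserved variable and let $h\ge0$ be measurable on $R(X)$. Cutting the route at $X$ gives

$$L\,h(\xi_{N_X})=\sum_{\nu\in\mathbf V_X}A_\nu\,h(\xi_\nu)\prod_{U\in ch(X)}L_{succ(\nu,U,\xi_\nu)}.$$

Here $A_\nu$ uses only discrete draws outside $de^*(X)$. For each child $U$, the family $(L_{\nu'})_{\nu'\in\mathbf V_U}$ uses only discrete draws in $de^*(U)$. The value $\xi_\nu$ uses either its own discrete draw or only Gaussian noises. These sources are disjoint, hence independent. Conditioning each term on $\xi_\nu$ and using Lemma 1, we obtain

$$\mathrm E[h(X)\mid\mathbf Y=\mathbf y]=\gamma\sum_{\nu\in\mathbf V_X}\mathit{ifl}(\nu)\;\mathbb E\Bigl[h(\xi_\nu)\prod_{U\in ch(X)}\mathit{ofl}(succ(\nu,U,\xi_\nu))\Bigr].$$

For discrete $X$, taking $h$ to be the indicator of $w$ gives (6). For continuous $X$ the product is constant, so the posterior is the mixture of the laws of the $\xi_\nu$ with weights $\pi_\nu$. Each $\xi_\nu$ is affine in the noises, hence Gaussian, and taking means and covariances in (4) gives exactly (3). This proves (7). Formulas (8) and (9) are the mean and variance of that mixture. ■

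The same experiment yields the recursions that compute the flows [1, Propositions 2–4]. At a discrete node, let $q_\nu(x)=f^\nu(x)$ if the state $x$ agrees with the evidence, and $q_\nu(x)=0$ otherwise. Regard a continuous node as having a single label $x$, with $q_\nu(x)=\ell_\nu$.

**Proposition 1.** *For admissible evidence and $\nu\in\mathbf V_X$,*

$$\mathit{ofl}(\nu)=\sum_x q_\nu(x)\prod_{U\in ch(X)}\mathit{ofl}(succ(\nu,U,x)).$$

*If $X$ has parent $X'$, then*

$$\mathit{ifl}(\nu)=\sum_{(\nu',x):\,succ(\nu',X,x)=\nu}\mathit{ifl}(\nu')\,q_{\nu'}(x)\prod_{U\in ch(X')\setminus\{X\}}\mathit{ofl}(succ(\nu',U,x)).$$

*The inflow of a root is the product of the outflows of the other roots, and $P\{\mathbf Y=\mathbf y\}$ is the product over all roots. Given the numbers $q_\nu(x)$, all flows can be computed in time linear in the number of edges and labels.*

**Proof:** By definition, $L_\nu=\ell_\nu\prod_U L_{succ(\nu,U,\xi_\nu)}$ and

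$$A_\nu=\sum_{\nu'\in\mathbf V_{X'}}A_{\nu'}\,\ell_{\nu'}\,\mathbf 1\{succ(\nu',X,\xi_{\nu'})=\nu\}\prod_{U\in ch(X')\setminus\{X\}}L_{succ(\nu',U,\xi_{\nu'})}.$$

Also, $L$ is the product of the $L_\rho$ over the roots $\rho$, and for a root $\nu$ the variable $A_\nu$ is that product without $L_\nu$. Take expectations as in Theorem 1, noting that $q_\nu(x)$ is $\ell_\nu$ times the probability that $\nu$ selects the label $x$. For the time bound, obtain the products that omit one factor from prefix and suffix products. ■

**Example 1 (The published variance formula).** *Equation (28) of [1] gives the posterior variance as*

$$\gamma\sum_{\nu\in\mathbf V_Z}s_\nu^2\,\mathit{ifl}(\nu)^2\prod_{U\in ch(Z)}\mathit{ofl}(succ(\nu,U))^2.$$

*Let $W$ be uniform on $\{-1,1\}$, let $Z\mid W=w\sim\mathcal N(w,1)$, and take no evidence. Both nodes of $Z$ have inflow $1/2$ and $s_\nu^2=1$, so this expression equals $1/2$. The variance of $Z$ is $2$, as (9) gives.*

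## 5. Modelling CG junction trees using CG-PDGs

A *junction tree* $J$ is a tree of subsets of $\mathbf X$, called cliques, in which the cliques containing any given variable form a non-empty subtree. A root is *strong* if, for every clique $C$ with parent $C'$, either $C\cap C'\subseteq\mathbf W$ or $C\setminus C'\subseteq\mathbf Z$ [12]. The tree encodes a density $p$ that is a product of CG potentials on the cliques. Separator potentials and normalising constants can be absorbed into these factors.

As in [1], size means the number of free parameters. A clique with $d$ discrete configurations and $c$ continuous variables contributes

$$(d-1)+d\,\frac{c(c+3)}2$$

to $size(J)$, for its probabilities, means and covariances. A local distribution on $r$ states has $r-1$ parameters. A local density (1) has two, plus one for each non-zero regression coefficient.

There are two ways to add these up in a CG-PDG. We write $size(G)$ for the sum over all nodes, which is the count used in [1]. We write $size_{tied}(G)$ for the sum in which identical local functions of the same variable are counted once.

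**Theorem 2.** *Let $J$ be a junction tree with CG potentials and a strong root, encoding a density $p$. Let $D$ be the largest number of discrete configurations of a clique. Then there is a CG-PDG $G$ with $f_G=p$ such that*

$$size_{tied}(G)\le size(J)\qquad\text{and}\qquad size(G)\le D\cdot size(J).$$

*If $\mathbf W$ or $\mathbf Z$ is empty, then $size(G)\le size(J)$.*

**Proof:** Let $C_X$ be the clique nearest the root that contains $X$. List the discrete variables first and then the continuous ones, each group by non-decreasing depth of $C_X$. Let $S_X$ consist of the variables of $C_X$ that precede $X$. We claim:

$$\text{if $U$ precedes $X$ and both lie in a clique $C$, then } U\in S_X. \tag{10}$$

Both $C_U$ and $C_X$ lie on the path from the root to $C$. If $C_U$ were strictly deeper, the ordering would force $U$ to be discrete and $X$ continuous. Then $C_U$ would introduce $U$ while sharing $X$ with its parent, which a strong root forbids. So $C_X$ lies between $C_U$ and $C$, and it contains $U$.

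*Local functions.* Marginalise the variables out of $p$ from last to first, with the convention $0\cdot\infty=0$. At each stage, every factor depends on a subset of a clique. Indeed, by (10) the factors that involve the current last variable $X$ depend only on $S_X\cup\{X\}$, and removing $X$ replaces them by one factor on $S_X$. It follows that the conditional density $g_X$ of $X$ given its predecessors depends on them only through $S_X$. The chain rule gives $p=\prod_Xg_X$. For continuous $X$ the predecessors include all of $\mathbf W$, so $g_X$ has the form (1) for each configuration of $S_X\cap\mathbf W$. At configurations of probability zero, choose $g_X$ uniform or standard normal.

*Structure.* Let the parent $X'$ of $X$ be the last member of $S_X$, and make $X$ a root if $S_X=\emptyset$. By (10), $S_X\subseteq S_{X'}\cup\{X'\}$, so $S_X$ consists of ancestors of $X$. Put $K_X=K_{X'}$ if $X$ has a continuous parent, and $K_X=S_X$ otherwise. By induction, $K_X$ is a set of discrete ancestors contained in a clique, and

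$$S_X\cap\mathbf W\subseteq K_X\subseteq K_{X'}\cup\{X'\}.$$

Take $\mathbf V_X=R(K_X)$, and let $succ(\mathbf k,X,x')$ be the projection of $(\mathbf k,x')$ onto $K_X$. For continuous $X'$ this map is the identity, as Definition 1 requires. At the node $\mathbf k\in\mathbf V_X$ store $g_X$, with its discrete conditioning variables set according to $\mathbf k$. Then $reach(X,\mathbf x)=\mathbf x[K_X]$, so $f_G=p$.

*Size.* Charge the distinct local functions of $X$ to the clique $C=C_X$, and let $d$ and $c$ be as above. A discrete $X$ costs at most $|R(S_X\cup\{X\})|-|R(S_X)|$. These costs are terms of a telescoping sum, over the discrete variables of $C$, whose total is $d-1$. The $j$-th continuous variable of $C$ costs at most $d(j+1)$, and $\sum_{j=1}^c(j+1)=c(c+3)/2$. Hence $size_{tied}(G)\le size(J)$.

Each variable has at most $D$ nodes, which gives the second bound. If $\mathbf W$ or $\mathbf Z$ is empty, then $K_X=S_X\cap\mathbf W$, and the count above already includes every node. ■

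Since $D\le size(J)+1$, the size of $G$ is at most quadratic in that of $J$. Theorem 2 of [1] asserts a linear bound. Its proof gives a continuous variable one node per discrete configuration of its clique. However, condition 2 of Definition 1 forces it to have as many nodes as its continuous parent. The next result shows that no other construction avoids this cost.

**Proposition 2.** *For every $m\ge2$ there is a junction tree with CG potentials, a strong root and size $8m-6$, such that every CG-PDG encoding its density has at least $m^2$ continuous nodes.*

**Proof:** Let $W$ be uniform on $\{1,\dots,m\}$, and put $Z_i=W+\varepsilon_1+\dots+\varepsilon_i$ for $1\le i\le m$, with independent standard normal noises. The path of cliques

$$\{W,Z_1\},\ \{Z_1,Z_2\},\ \dots,\ \{Z_{m-1},Z_m\}$$

encodes this distribution, and its first clique is a strong root. Its size is $(3m-1)+5(m-1)=8m-6$.

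The density of $Z_i$ is $\frac1m\sum_{w=1}^m\mathcal N(z;w,i)$. By (7) with no evidence, any CG-PDG for the distribution writes this density as a mixture of $|\mathbf V_{Z_i}|$ Gaussians. Distinct Gaussian densities are linearly independent: in a non-trivial combination, the term with the largest variance, and among those the largest mean, dominates as $z\to+\infty$. Hence $|\mathbf V_{Z_i}|\ge m$ for every $i$. ■

The linear bound therefore fails whether one counts nodes, edges or parameters node by node. It also fails when all discrete variables are binary, since for $m=2^k$ we can replace $W$ by its $k$ bits.

## 6. Concluding remarks

Once every node has its own random value, inflows and outflows are expectations, and compilation is the calculation of means and covariances in a linear system. For admissible evidence, the posterior formulas of [1], with the variance corrected, then follow from independence, as do the flow recursions.

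A CG junction tree with a strong root can be converted into a CG-PDG without increasing the number of parameters, provided that repeated local functions are counted once. The structure itself may have to grow quadratically, because a CG-PDG needs a separate node for every Gaussian component of every continuous marginal.
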